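# Finite-Sample Optimal Conformal Prediction beyond Volume: A Characterization by Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal calibration of the inverse conditional density minimizes expected prediction-set volume at every calibration size. We determine the notions of set size for which such an oracle theorem holds. If size is a regular submodular set function, one score minimizes expected size among all valid rules, simultaneously for every calibration size, coverage level, and known covariate shift. This gives finite-sample optimal intervals and simultaneous bands around a point prediction, and optimal sets when each connected component has a cost.

Conversely, for a strictly increasing size on a finite label space, optimality of fixed scores at just one calibration size and coverage level forces submodularity. For unrestricted intervals, there is a law under which every fixed score has excess length of order at least $m^{-1/2}$, while another valid rule has exponentially small excess. We also bound the cost of estimating the response law. The bound is linear in a weak error metric, is uniform in the calibration size and the shift, and has a sharp constant.

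**Keywords:** conformal prediction, covariate shift, finite-sample optimality, submodularity, prediction intervals

## 1 Introduction

Split conformal prediction fixes a score and uses calibration data only to choose one of its sublevel sets. When sets are judged by volume, this restriction costs nothing: the score $1/f(y\mid x)$ is optimal among all rules valid under exchangeability (Hoff, 2023; Koning and van Meer, 2025; Tibshirani et al., 2026). Li (2026) proves the same for weighted calibration under covariate shift, with a score that does not depend on the shift.

These proofs use the additivity of volume, and their optimal sets can have any shape. Li (2026) notes that they do not settle optimality under interval constraints. Many practical costs are not additive, including the length of a reported interval, the total width of a forecast band, and the number of pieces in a set. We ask for which costs the calibration of a fixed score remains the best valid procedure.

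We prove the following.

1. *An oracle for every submodular size.* One score, determined by the size criterion and the response law, is optimal at every calibration size, coverage level, and known shift (Theorem 1). No density is required. We also characterize all inclusion probabilities that valid rules can attain (Proposition 4).

2. *Necessity.* If a strictly increasing criterion on a finite label space is not submodular, then at every calibration size and level there is a law under which no fixed score is optimal (Theorem 5). For unrestricted intervals, the loss can have order $m^{-1/2}$ (Theorem 6).

3. *Unknown response laws and shifts.* For volume, our estimation bound is $Ve/\alpha$, where $V$ is the total volume and $e$ is the $L^1$ density error (Theorem 8). The corresponding linear bound of Li (2026) is $mVe$. For intervals around a point prediction, bands, and component costs, $n$ training responses per input give rate $n^{-1/2}$ without smoothness (Corollary 10). Exact optimality extends to classes of response laws and to classes of shifts (Corollary 11; Theorem 12).

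Sections 2–4 establish the characterization. Sections 5 and 6 treat unknown laws and shifts, and Section 7 discusses related work.

## 2 Setting and size criteria

### 2.1 Validity and weighted calibration

Let $\mathcal X,\mathcal Y$ be standard Borel spaces and $\mathcal Z=\mathcal X\times\mathcal Y$. The calibration sample $T$ consists of $m$ iid draws from $P(dx,dy)=P_X(dx)F_x(dy)$. The independent test pair has law $dQ=w(x)\,dP$, where $0\le w<\infty$ is known and $\mathbb E_Pw=1$. Put $N=m+1$ and $p=1-\alpha\in(0,1)$.

A rule returns a set $C(T,x,U)$, where $U$ is an independent uniform variable and membership is jointly Borel. For $D=(z_1,\ldots,z_N)$, write $w_i=w(x_i)$ and $W=\sum_iw_i$. Let $e_i(D)$ be the probability that $y_i\in C(T,x_i,U)$ when $T$ lists the other $m$ points in random order. The rule is *valid* if
$$
\sum_{i=1}^Nw_ie_i(D)\ge pW\qquad\text{for every }D. \tag{1}
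$$
This is equivalent to coverage at least $p$ over the weighted-exchangeability class $\mathcal H_w$, which contains $P^m\times Q$ (Li, 2026, Lemma 2 and Proposition 3). Condition (1) does not involve $F$.

The *inclusion function* of a rule is $r(x,y)=\mathbb P\{y\in C(T,x,U)\}$. By symmetry of $P^N$, every Borel $h\ge0$ satisfies
$$
\mathbb E_Q[hr]=\frac1N\,\mathbb E_{P^N}\sum_{i=1}^Nw_ih(Z_i)e_i. \tag{2}
$$

A *score* is a fixed Borel map $s:\mathcal Z\to[0,\infty]$. Only its ordering matters, so real-valued scores are included. With $s_i=s(Z_i)$, the randomized weighted conformal rule $C_s$ (Tibshirani et al., 2019; Li, 2026) includes $y$ when
$$
\sum_{i\le m}w_i\mathbf 1\{s_i>s(x,y)\}+U\Big(w(x)+\sum_{i\le m}w_i\mathbf 1\{s_i=s(x,y)\}\Big)>\alpha\Big(w(x)+\sum_{i\le m}w_i\Big). \tag{3}
$$
At inputs of weight zero it returns $\mathcal Y$.

Every output is a *sublevel set*, meaning $\{s(x,\cdot)\le\lambda\}$ or $\{s(x,\cdot)<\lambda\}$ with $\lambda\in[0,\infty]$. Raising a calibration score can only enlarge the output. For $w_i>0$,
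$$
e_i(D)=\left[\frac{pW-\sum_{j\le N}w_j\mathbf 1\{s_j<s_i\}}{\sum_{j\le N}w_j\mathbf 1\{s_j=s_i\}}\right]_0^1, \tag{4}
$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. Thus $C_s$ spends the budget $pW$ in increasing order of score, and (1) holds with equality.

### 2.2 Size criteria

A *size criterion* assigns to each $x$ a nondecreasing set function $\kappa_x$ on the Borel subsets of $\mathcal Y$, with $\kappa_x(\varnothing)=0$ and $\kappa_x(\mathcal Y)\le V<\infty$. We require $(\omega,x)\mapsto\kappa_x(A_{\omega,x})$ to be universally measurable whenever $A_{\omega,x}$ are the sections of a Borel set, with $\omega$ in a standard Borel space. The target risk is
$$
R_m(C)=\mathbb E_{T\sim P^m,\,X\sim Q_X,\,U}\ \kappa_X\big(C(T,X,U)\big).
$$

The criterion is *submodular* if
$$
\kappa_x(A\cup B)+\kappa_x(A\cap B)\le\kappa_x(A)+\kappa_x(B).
$$
It is *regular* if
$$
\kappa_x(A)=\sup\{\nu(A):\ \nu\text{ a measure},\ \nu\le\kappa_x,\ \nu(\mathcal Y)=\kappa_x(\mathcal Y)\}. \tag{5}
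$$
Regularity implies continuity along increasing sequences of sets. On a finite label space, every submodular criterion is regular (Edmonds, 1970).

The following criteria are regular and submodular; see Appendix A.

- **Volume.** Here $\kappa_x=\mu$, a finite measure.
- **Band width.** Let $\mathcal Y=[0,1]^k$ and let $c(x)\in\mathcal Y$ be a Borel point prediction. The size of $A$ is the sum of the side lengths of the smallest box containing $A$ and $c(x)$. For $k=1$, this is the length of an interval containing $c(x)$.
- **Length and fragmentation.** Let $\mathcal Y=[0,1]$ and $\gamma>0$. The size of $A$ is the least cost of a finite cover by intervals, when each interval costs its length plus $\gamma$.
- **Shared resources.** Each of finitely many labels requires some resources, such as diagnostic tests or nodes of a taxonomy. The size of $A$ is the total price of the resources required by at least one of its labels.

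## 3 The finite-sample oracle for submodular size

### 3.1 The size score and oracle theorem

For a score $s$, write $L_\lambda(x)=\{y:s(x,y)\le\lambda\}$ for finite $\lambda$, and $L_\infty(x)=\{y:s(x,y)<\infty\}$. Call $s$ a *size score* for $P$ if, for every finite $\lambda>0$ and every Borel $A\subseteq\mathcal Z$,
$$
\kappa_x(L_\lambda(x))-\lambda F_x(L_\lambda(x))\le\kappa_x(A_x)-\lambda F_x(A_x)\qquad\text{for }P_X\text{-almost every }x. \tag{6}
$$
Thus $s(x,y)$ is the reward per unit of coverage at which it becomes worthwhile to include $y$. This is the derivative of $\kappa_x$ with respect to $F_x$ in the sense of Huber and Strassen (1973). The definition does not involve $m$, $p$, or $w$.

For Borel $A\subseteq\mathcal Z$, define
$$
g(A)=\frac1N\,\mathbb E_{P^N}\Big(\sum_{i=1}^Nw_i\mathbf 1\{Z_i\in A\}-\alpha W\Big)_+.
$$
Also put
$$
\sigma(x)=\kappa_x(\mathcal Y)-\kappa_x(L_\infty(x)),\qquad
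\rho_m(x)=\mathbb E\Big(p-\frac{\alpha\sum_{i\le m}w(X_i)}{w(x)}\Big)_+,
$$
with $\rho_m(x)=0$ when $w(x)=0$.

**Theorem 1 (Submodular finite-sample oracle).** *Let $\kappa$ be regular and submodular. Every $P$ has a size score $s$. For any such score, and for every $m\ge1$, $p\in(0,1)$, and density ratio $w$,*
$$
R_m(C_s)=\min_{C\text{ valid}}R_m(C)=\int_0^\infty g(\{s>\lambda\})\,d\lambda+\mathbb E_Q[\sigma\rho_m]. \tag{7}
$$
*The rule $C_s$ has coverage exactly $p$ over $\mathcal H_w$.*

For volume and a positive density $f$, one can take $s=1/f$ and $\sigma=0$. This is the finite-volume case of Theorem 1 of Li (2026). In general, the last term of (7) pays for responses that are impossible under $F$ but must be protected when the test weight is large.

For intervals containing $c(x)$, problem (6) separates into a left and a right part. To the right of $c(x)$, the score is the reciprocal slope of the least concave majorant of the conditional CDF on $[c(x),1]$. The left side is symmetric. If $c(x)$ is a conditional median, containing it is a mild restriction, since every interval of conditional probability above $1/2$ does so.

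### 3.2 Proof of Theorem 1

The proof has three steps. We construct the score, bound the size below by a linear functional that is exact on its sublevel sets, and minimize that functional over valid rules.

**Lemma 2 (Existence).** *For a regular submodular criterion, every $P$ has a size score.*

*Proof.* For Borel $A\subseteq\mathcal Z$, put
$$
J_\lambda(A)=\int\kappa_x(A_x)\,P_X(dx)-\lambda P(A),\qquad j_\lambda=\inf_AJ_\lambda(A).
$$
The function $J_\lambda$ is continuous along increasing sequences. Along decreasing sequences, monotonicity of $\kappa$ gives $J_\lambda(\bigcap_nA_n)\le\liminf_nJ_\lambda(A_n)$.

For $\lambda\le\lambda'$, submodularity gives
$$
J_\lambda(A\cap A')+J_{\lambda'}(A\cup A')\le J_\lambda(A)+J_{\lambda'}(A')-(\lambda'-\lambda)P(A\setminus A').
$$
Consequently,
$$
J_{\lambda'}(A\cup A')-j_{\lambda'}\le[J_\lambda(A)-j_\lambda]+[J_{\lambda'}(A')-j_{\lambda'}]. \tag{8}
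$$
Choose $A_n$ with $J_\lambda(A_n)\le j_\lambda+2^{-n}$. By (8), $J_\lambda(\bigcup_{l\ge n}A_l)\le j_\lambda+2^{1-n}$. Hence $\limsup_nA_n$ minimizes $J_\lambda$.

Choose a minimizer for each positive rational. Let $M_q$ be the union of those chosen for the rationals in $(0,q]$. The sets $M_q$ increase with $q$, and (8) shows that $M_q$ minimizes $J_q$. Define $s(z)=\inf\{q:z\in M_q\}$, with $\inf\varnothing=\infty$. Then $\{s\le\lambda\}=\bigcap_{q>\lambda}M_q$. This set minimizes $J_\lambda$, because $|J_q-J_\lambda|\le|q-\lambda|$.

If (6) failed on a set of inputs of positive probability, we could substitute the sections of $A$ over a Borel subset of those inputs and decrease $J_\lambda$. Thus (6) holds. ∎

**Lemma 3 (Linearization).** *Let $s$ be a size score for a regular submodular criterion. For $P_X$-almost every $x$,*
$$
F_x(L_\infty(x))=1,\qquad \int s\,dF_x+\sigma(x)=\kappa_x(\mathcal Y), \tag{9}
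$$
*and every sublevel set $L$ satisfies*
$$
\kappa_x(L)\le\int_Ls\,dF_x+\sigma(x)\mathbf 1\{L\not\subseteq L_\infty(x)\}. \tag{10}
$$
*If a rule has inclusion function $r(x,y)\ge\rho(x)$ for all $x,y$, where $\rho\ge0$ is Borel, then*
$$
R_m(C)\ge\mathbb E_Q[sr]+\mathbb E_Q[\sigma\rho]. \tag{11}
$$

*Proof.* We suppress $x$. Each assertion about a fixed Borel region uses only countably many instances of (6).

Comparing $L_n$ with $\mathcal Y$ gives $n(1-F(L_n))\le V$. Hence $F(L_\infty)=1$.

Comparing $L_{\lambda'}$ with $\varnothing$ and with $L_\lambda$, for rational $0<\lambda<\lambda'$, gives
$$
\kappa(L_{\lambda'})\le\lambda'F(L_{\lambda'}),\qquad
\kappa(L_{\lambda'})-\kappa(L_\lambda)\le\lambda'F(L_{\lambda'}\setminus L_\lambda).
$$
Summing over rational grids whose mesh tends to zero yields $\kappa(L_\lambda)\le\int_{L_\lambda}s\,dF$ for rational $\lambda>0$. Monotonicity extends this to all finite $\lambda\ge0$. Continuity from below extends it to the sets $\{s<\lambda\}$, including $L_\infty$. The only remaining sublevel set is $\mathcal Y$, whose size is $\kappa(L_\infty)+\sigma$. This proves (10).

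Next, let $A$ be the section of a fixed Borel region. Submodularity, followed by (6), gives
$$
\begin{aligned}
\kappa(A\cap L_{\lambda'})-\kappa(A\cap L_\lambda)
&\ge\kappa\big(L_\lambda\cup(A\cap L_{\lambda'})\big)-\kappa(L_\lambda)\\
&\ge\lambda F\big(A\cap(L_{\lambda'}\setminus L_\lambda)\big).
\end{aligned}
$$
Sum over the grid $1/n,2/n,\ldots$ and let $n\to\infty$. We obtain $\kappa(A\cap L_\infty)\ge\int_As\,dF$. Taking $A=\mathcal Y$ and using (10) proves (9). A further use of submodularity gives
$$
\kappa(A)\ge\int_As\,dF+\kappa(A\cup L_\infty)-\kappa(L_\infty). \tag{12}
$$
For each $(t,u)$, this applies to $A=C(t,x,u)$ for almost every $x$. By Fubini's theorem it can be integrated over $(T,X,U)$.

It remains to bound the last two terms. Fix $x$ and a measure $\nu$ from (5). Since $r(x,\cdot)\ge\rho$,
$$
\mathbb E_{T,U}\,\kappa(C\cup L_\infty)\ge\nu(L_\infty)+\rho\,\nu(L_\infty^c)=(1-\rho)\nu(L_\infty)+\rho\,\kappa(\mathcal Y).
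$$
The supremum of the right side over $\nu$ is $\kappa(L_\infty)+\rho\sigma$. Together with (12), this proves (11). ∎

**Proposition 4 (Attainable inclusion probabilities).** *A Borel function $r:\mathcal Z\to[0,1]$ agrees $Q$-almost everywhere with the inclusion function of a valid rule if and only if*
$$
\int_Ar\,dQ\ge g(A)\qquad\text{for every Borel }A\subseteq\mathcal Z. \tag{13}
$$
*For any score $s$, the rule $C_s$ attains equality at every set $A=\{s>\lambda\}$.*

*Proof.* Condition (1) says that $\sum_iw_i(1-e_i)\le\alpha W$. Hence, for every set $I$ of indices,
$$
\sum_{i\in I}w_ie_i\ge\Big(\sum_{i\in I}w_i-\alpha W\Big)_+. \tag{14}
$$
Take $I=\{i:z_i\in A\}$ and apply (2) to obtain (13).

Now consider $C_s$ and $I=\{i:s_i>\lambda\}$, ignoring indices of weight zero. By (4), either $e_i=0$ throughout $I$, or $e_i=1$ outside $I$. The left side of (14) is then $0$ or $\sum_{i\in I}w_i-\alpha W$, respectively. In both cases (14) is an equality.

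Sufficiency of (13) is proved in Appendix B and is not used below. ∎

*Proof of Theorem 1.* Lemma 2 supplies $s$. Let $C$ be valid. Inequality (14) with $I=\{N\}$ shows that $r(x,y)\ge\rho_m(x)$ for all $x,y$. Lemma 3 and Proposition 4 give
$$
\begin{aligned}
R_m(C)&\ge\int_0^\infty\!\int_{\{s>\lambda\}}r\,dQ\,d\lambda+\mathbb E_Q[\sigma\rho_m]\\
&\ge\int_0^\infty g(\{s>\lambda\})\,d\lambda+\mathbb E_Q[\sigma\rho_m].
\end{aligned}
$$

For $C_s$, the second inequality is an equality by Proposition 4. Its calibration scores are finite almost surely by (9). Thus, by (3), a response of infinite score is included only on the event
$$
Uw(x)>\alpha\Big(w(x)+\sum_{i\le m}w_i\Big),
$$
which has probability $\rho_m(x)$ when $w(x)>0$. Every output is a sublevel set, so (10) gives $R_m(C_s)\le\mathbb E_Q[sr]+\mathbb E_Q[\sigma\rho_m]$. The first inequality is therefore also an equality. Exact coverage follows from (4). ∎

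## 4 Necessity of submodularity

### 4.1 A converse at every calibration size

Theorem 1 gives one score that works for all $m,p,w$. We now show that a much weaker property already implies submodularity.

**Theorem 5 (Characterization).** *Let $\mathcal Y$ be finite. Suppose that $\kappa$ does not depend on $x$ and that $\kappa(A)<\kappa(B)$ whenever $A\subsetneq B$. The following are equivalent.*

1. *The criterion $\kappa$ is submodular.*
2. *Every $P$, on any input space, has a score whose conformal rule is optimal among valid rules for all $m,p,w$.*
3. *For at least one pair $(m,p)$, in the problem with a single input and no shift, every response law of full support has a score whose conformal rule is optimal among valid rules.*

The finite calibration sample matters here. For $\kappa(A)=|A|^2$, ordering labels by probability is optimal at every level when coverage is required only under the reference law. This criterion is not submodular when $|\mathcal Y|\ge2$, so statement 3 fails at every $(m,p)$.

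*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3.

Suppose that $\kappa$ is not submodular, and fix any $m,p$. By the local characterization of submodularity, there are a set $S$ and distinct labels $a,b\notin S$ such that, with $B=\{a,b\}$,
$$
\Delta=\kappa(S)+\kappa(S\cup B)-\kappa(S\cup\{a\})-\kappa(S\cup\{b\})>0.
$$
Consider the laws
$$
F^{\varepsilon,t}=(1-\varepsilon)\operatorname{Unif}(S)+\varepsilon\{t\delta_a+(1-t)\delta_b\},\qquad 0\le t\le1.
$$
If $S$ is empty, take $\varepsilon=1$. A score is one of finitely many orderings of the labels, with ties allowed. The risk of each rule is a polynomial in the label probabilities.

*Reduction to three orderings.* A label ranked after every calibration label is included exactly when $U>\alpha N$. This is the smallest possible inclusion event in (3). Moving labels of probability zero to the end therefore never increases risk. We may assume that the labels outside $S\cup B$ come last and are tied.

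Suppose an ordering has $s(y)\ge s(a)$ for some $y\in S$; the case of $b$ is the same. Move both $a$ and $b$ to just after $S$. At $\varepsilon=0$, the new output is almost surely contained in the old one. It is strictly smaller when $T=(y,\ldots,y)$ and $\alpha<U\le\min\{1,\alpha N\}$. Since $\kappa$ is strictly increasing, the risk strictly decreases.

By continuity, we can fix $\varepsilon>0$ so that all these finitely many strict comparisons hold for every $t\in[0,1]$. The best risk among scores is then attained by an ordering that lists $S$, then $B$, then the remaining labels.

For such an ordering, every output $C$ satisfies
$$
\kappa(C)=\kappa(C\cap S)+\big[\kappa(S\cup(C\cap B))-\kappa(S)\big]+\big[\kappa(S\cup B\cup C)-\kappa(S\cup B)\big].
$$
The first term depends only on the ordering within $S$. The second depends only on the ordering within $B$, and the third depends on neither. We can therefore optimize the two orderings separately. Within $B$, the choices are $a\prec b$, $b\prec a$, and a tie.

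*Choice of the law.* At $t=1$, the label $b$ has probability zero, so $a\prec b$ is at least as good as $b\prec a$. At $t=0$ the reverse holds. Choose $t$ at which their risks agree. After exchanging the names $a,b$ if necessary, $F^{\varepsilon,t}(a)>0$.

Fix a best ordering within $S$. If the tie is best within $B$, let $C_0$ be its conformal rule. Otherwise, let $C_0$ choose between the two strict orderings by a fair coin. In either case $C_0$ is valid, and its risk is the minimum over all scores.

*Strict improvement.* Consider the sample $T=(a,\ldots,a)$.

- Under $a\prec b$ or the tie, the output is $S$ when $\max\{0,\alpha N-m\}<U\le\alpha$.
- Under $b\prec a$ or the tie, the output is $S\cup B$ when $\alpha<U\le\min\{1,\alpha N\}$.

Both ranges have positive length. Hence, on this sample, $C_0$ returns each of $S$ and $S\cup B$ with probability at least some $\eta>0$.

Remove probability $\eta$ from each of these outputs, and add probability $\eta$ to each of $S\cup\{a\}$ and $S\cup\{b\}$. Every inclusion probability is unchanged, so the new rule is valid. Its risk is smaller by $\eta\Delta F^{\varepsilon,t}(a)^m>0$.

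This rule beats each of the finitely many orderings strictly. It continues to do so under nearby laws of full support. Thus statement 3 fails. ∎

### 4.2 Unrestricted intervals

Let $\mathcal Y=[0,1]$ and $\kappa(A)=\operatorname{diam}(A)$, the length of the shortest interval containing $A$. This criterion is not submodular, as two distinct points show. The next result quantifies the loss from using a fixed score. It allows the score to depend on the true law, on $m$ and $p$, and on arbitrary covariates. Put
$$
b_N=\frac1N\,\mathbb E\big(\operatorname{Bin}(N,\alpha)-\alpha N\big)_+\sim\sqrt{\frac{p\alpha}{2\pi N}}.
$$

**Theorem 6 (Separation for intervals).** *Let $\alpha\le1/2$ and $w\equiv1$. There is a response law, independent of $x$, with the following properties for every $P_X$. Every valid rule has risk at least $R_\infty=p/2-\alpha/8$. Every score satisfies*
$$
R_m(C_s)-R_\infty\ge\frac{\alpha b_N}{8}.
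$$
*If $\alpha N\ge1$, there is a valid interval-valued rule $C$ with*
$$
R_m(C)-R_\infty\le\mathbb P\{\operatorname{Bin}(N,\alpha/2)\ge\lfloor\alpha N\rfloor\}.
$$
*The last quantity decreases exponentially in $m$.*

*Proof.* Put $\tau=\alpha/8$, $I=[0,\tau]$, and $J=[1/2+3\tau,1]$. Let $F$ spread mass $\alpha/2$ uniformly on $I$ and the remaining mass uniformly on $J$. Define
$$
\Gamma(A)=\operatorname{diam}(A)-\tfrac12F(A)+\tau.
$$
Then $\Gamma(I)=\Gamma(J)=0$. If $A$ contains fractions $u$ of $I$ and $v$ of $J$, then
$$
\Gamma(A)\ge\tau(1-u-v)+\tfrac12\mathbf 1\{uv>0\}\ge0, \tag{15}
$$
because the gap between $I$ and $J$ is longer than $1/2$. A rule with coverage $\bar c$ under $P^N$ satisfies
$$
R_m(C)-R_\infty=\tfrac12(\bar c-p)+\mathbb E\,\Gamma(C). \tag{16}
$$
This proves the first claim.

*Fixed scores.* For $A\subseteq A'$,
$$
\Gamma(A)+\Gamma(A')\ge\tau F(A'\setminus A). \tag{17}
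$$
Indeed, if $A'$ contains positive fractions of both intervals, then $\Gamma(A')\ge1/2-\tau\ge\tau$. Otherwise, suppose it contains a zero fraction of $J$. Then (15) gives $\Gamma(A)\ge\tau(1-u)\ge\tau F(A'\setminus A)$. The other case is symmetric.

Since $w\equiv1$, the region $\{(x,y):y\in C_s(T,x,U)\}$ is a sublevel set of $s$ in $\mathcal Z$. Let $c$ be its $P$-probability, so that $\mathbb Ec=p$. Two independent copies of the region are nested. Therefore (16), (17), and Jensen's inequality give
$$
R_m(C_s)-R_\infty\ge\frac\tau2\,\mathbb E|c-c'|\ge\frac\tau2\,\mathbb E|c-p|=\tau\,\mathbb E(c-p)_+.
$$
Attach an independent uniform mark $\xi_i$ to each observation. Choose $\lambda$ and $t$ so that $E=\{s<\lambda\}\cup\{s=\lambda,\ \xi\le t\}$ has probability $p$. Every sublevel set either contains $E$ or is contained in it. Hence
$$
\mathbb E(c-p)_+=\frac1N\,\mathbb E\sum_{i=1}^Ne_i\mathbf 1\{(Z_i,\xi_i)\notin E\}\ge b_N,
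$$
where the last step uses (14).

*A better rule.* Let $K=\lfloor\alpha N\rfloor$. Define $h_0=\alpha$, and define $h_j$ for $1\le j<K$ by
$$
j(1-h_{j-1})+(N-j)h_j=\alpha N. \tag{18}
$$
By induction, $0\le h_j\le\alpha N/(N-j)\le\alpha/p\le1$.

Let $j$ be the number of calibration responses in $I$. If $j\ge K$, or if a calibration response lies outside $I\cup J$, return $[0,1]$. Otherwise, return $I$ with probability $h_j$ and $J$ with probability $1-h_j$.

We check that $\sum_i(1-e_i)\le\alpha N$ for every $D$. If $D$ has a response outside $I\cup J$, all other responses are covered, so the sum is at most $1$. Otherwise, suppose that $D$ has $j$ responses in $I$. For $j<K$, the sum equals $\alpha N$ by construction. For $j=K$, it equals $K(1-h_{K-1})\le\alpha N$. For $j>K$, it is zero. Thus the rule is valid.

Let $\beta=\mathbb P\{\operatorname{Bin}(N,\alpha/2)\ge K\}$. The preceding calculation gives $\bar c-p\le\alpha\beta$. The output $[0,1]$ has probability at most $\beta$, so $\mathbb E\,\Gamma(C)\le(1/2+\tau)\beta$. By (16), the excess is at most $\beta$. ∎

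**Remark 7 (The order is the largest possible).** Suppose $P_X$ is nonatomic and $w\equiv1$. For any size criterion and any valid rule $C$, some score satisfies $R_m(C_s)\le R_m(C)+Vb_N/\alpha$.

To see this, note that the pairs $\big(P(A),\int\kappa_x(A_x)\,dP_X\big)$ form a convex subset of the plane, by Lyapunov's theorem. Some region $A$ therefore has probability at least $p$ and mean size $R_m(C)$. Use the score $\mathbf 1_{A^c}$. Its output is contained in $A_x$ except with probability
$$
\mathbb E\Big(1-\frac{\alpha N}{1+\operatorname{Bin}(m,P(A^c))}\Big)_+.
$$
This quantity increases with $P(A^c)$ and equals $b_N/\alpha$ when $P(A^c)=\alpha$.

## 5 Approximating the oracle

Throughout this section and the next, $\kappa$ is regular and submodular. Write $R_{m,G}$ for the risk when the calibration responses follow a kernel $G$, with $P_X$ and $w$ unchanged.

### 5.1 A linear bound uniform in the calibration size

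Let $\widehat F$ be any probability kernel fitted on independent data, and condition on those data. The estimate may be discrete. Let $s$ and $\widehat s$ be size scores for $F$ and $\widehat F$. Define
$$
d(x)=\sup_{\lambda<\infty}\big[(\widehat F_x-F_x)\{\widehat s\le\lambda\}\big]_++\sup_{\lambda<\infty}\big[(F_x-\widehat F_x)\{s\le\lambda\}\big]_+.
$$

**Theorem 8 (Excess size).** *For every $m$ and $w$, the rule $C_{\widehat s}$ has exact coverage $p$, and*
$$
0\le R_{m,F}(C_{\widehat s})-R_{m,F}(C_s)\le\frac V\alpha\,\mathbb E_{Q_X}d(X). \tag{19}
$$
*The constant $V/\alpha$ cannot be reduced uniformly in $m$.*

For volume and normalized densities, $d(x)\le\|\widehat f(\cdot\mid x)-f(\cdot\mid x)\|_1$. Thus the excess is at most $Ve/\alpha$, where $e$ is the target mean $L^1$ error. Without a density lower bound, Corollary 7 and Proposition 8 of Li (2026) give either uniformity in $m$ or linearity in $e$. Inequality (19) gives both.

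**Lemma 9 (Changing the calibration law).** *Let $s$ be a size score for $F$. Suppose a kernel $G$ and a Borel function $\epsilon:\mathcal X\to[0,1]$ satisfy $G_x\{s\le\lambda\}\ge F_x\{s\le\lambda\}-\epsilon(x)$ for all $x$ and all finite $\lambda$. Then*
$$
R_{m,G}(C_s)\le R_{m,F}(C_s)+\frac V\alpha\,\mathbb E_{Q_X}\epsilon(X).
$$

*Proof.* Draw $X_1,\ldots,X_N$ iid from $P_X$, and independent uniform variables $\xi_i$. Let $S_i$ be the $\xi_i$-quantile of the score under $F_{X_i}$. Set $S_i'=\infty$ if $\xi_i\le\epsilon(X_i)$, and $S_i'=S_i$ otherwise. The total altered weight is
$$
W^\circ=\sum_iw_i\mathbf 1\{\xi_i\le\epsilon(X_i)\}.
$$
Given $X_i$, the CDF of $S_i'$ at finite $\lambda$ is $(F_{X_i}\{s\le\lambda\}-\epsilon(X_i))_+$. Thus $S_i'$ is stochastically larger than a score drawn under $G$. Using these calibration scores can only increase the risk.

Treat an index $i$ with $w_i>0$ as the test index, and calibrate on $(S_j')_{j\ne i}$. Let $e_i'$ be the inclusion probability of a candidate with score $S_i$. Let $o_i'$ be that of a candidate with score $\infty$. Define $e_i,o_i$ in the same way using $(S_j)_{j\ne i}$. Inequality (10), the proof of Theorem 1, and symmetry give
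$$
R_{m,G}(C_s)-R_{m,F}(C_s)\le\frac1N\,\mathbb E\sum_iw_i\big\{S_i(e_i'-e_i)+\sigma(X_i)(o_i'-o_i)\big\}. \tag{20}
$$
Samples with $W=0$ contribute nothing.

Let $e_i[u]$ denote (4) for the unaltered scores, with the budget $pW$ replaced by $u$. The alteration removes some weight $c_1$ from below $S_i$ and some weight $c_2$ from its ties, where $c_1+c_2\le W^\circ$. For $0\le c_2<b$ and real $a$,
$$
\left[\frac{a+c_1}{b-c_2}\right]_0^1\le\left[\frac{a+c_1+c_2}{b}\right]_0^1.
$$
Therefore $e_i'\le e_i[pW+W^\circ]$.

The function $\Phi(u)=\sum_iw_iS_ie_i[u]$ is convex on $[0,W]$, since its slopes are the sorted scores. It is constant for $u\ge W$. It follows that
$$
\sum_iw_iS_i(e_i'-e_i)\le\Phi(pW+W^\circ)-\Phi(pW)\le\frac{W^\circ}{\alpha W}\sum_iw_iS_i.
$$

For infinite scores, put $\psi(u)=(1-\alpha W/u)_+$. Then $o_i=\psi(w_i)$ and $o_i'\le\psi(w_i+W^\circ)$. The Lipschitz constant of $\psi$ is $1/(\alpha W)$, so $o_i'-o_i\le W^\circ/(\alpha W)$. The right side of (20) is therefore at most
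$$
\frac1N\,\mathbb E\Big[\frac{W^\circ}{\alpha W}\sum_iw_i\{S_i+\sigma(X_i)\}\Big].
$$

Condition on the inputs. The variable $S_i$ is independent of $\mathbf 1\{\xi_j\le\epsilon(X_j)\}$ for $j\ne i$. For $j=i$ their covariance is nonpositive, because $S_i$ is nondecreasing in $\xi_i$. By (9), $\mathbb E[S_i\mid X_i]+\sigma(X_i)\le V$. The last display is thus at most
$$
\frac{V}{\alpha N}\,\mathbb E\sum_jw_j\epsilon(X_j)=\frac V\alpha\,\mathbb E_{Q_X}\epsilon(X).\qquad∎
$$

*Proof of Theorem 8.* Coverage follows from (4), and the lower bound follows from Theorem 1. Applied under $\widehat F$, that theorem gives $R_{m,\widehat F}(C_{\widehat s})\le R_{m,\widehat F}(C_s)$. Hence the excess is at most
$$
\big[R_{m,F}(C_{\widehat s})-R_{m,\widehat F}(C_{\widehat s})\big]+\big[R_{m,\widehat F}(C_s)-R_{m,F}(C_s)\big].
$$
Lemma 9 bounds the two brackets by the two terms of $d$, which proves (19).

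For sharpness, take Lebesgue measure on $[0,1]$, a single input, and $0<\varepsilon<\min\{p,\alpha\}$. Let
$$
F=(p-\varepsilon)\delta_0+\varepsilon\delta_1+\alpha\operatorname{Unif}[0,1],\qquad
\widehat F=p\delta_0+\alpha\operatorname{Unif}[0,1].
$$
Choose both scores equal to $0$ at $0$ and to $1/\alpha$ on $(0,1)$, with $s(1)=0$ and $\widehat s(1)=\infty$. These are size scores, and $d=\varepsilon$. By (4) and the law of large numbers, $R_{m,F}(C_s)\to0$ and $R_{m,F}(C_{\widehat s})\to\varepsilon/\alpha$. ∎

### 5.2 Fitted intervals and bands

The error $d$ involves only sublevel sets. For band width, the scores can be chosen so that each $L_\lambda(x)$ is a box. For length and fragmentation, each $L_\lambda(x)$ can be taken to be a union of at most $1+1/\gamma$ intervals. Appendix A gives the construction, and we use these choices below.

**Corollary 10 (Estimation without smoothness).** *For intervals containing $c(x)$, put $K=1$. For length and fragmentation, put $K=1+1/\gamma$. For all $m$ and $w$,*
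$$
R_{m,F}(C_{\widehat s})-R_{m,F}(C_s)\le\frac{4KV}\alpha\,\mathbb E_{Q_X}\sup_y\big|(\widehat F_X-F_X)([0,y])\big|.
$$
*Suppose $\mathcal X$ is finite and $\widehat F_x$ is the empirical law of $n$ iid responses from $F_x$. Then the expected excess is at most $(4KV/\alpha)\sqrt{\pi/(2n)}$. For bands in dimension $k$, it is at most $c_0(V/\alpha)\sqrt{k/n}$, where $c_0$ is a universal constant.*

*Proof.* The probability error on a union of at most $K$ intervals is at most $2K$ times the uniform CDF error. Substitute this into both terms of $d$ in (19). Integrating the tail bound $2e^{-2nt^2}$ of Massart (1990) gives the second assertion. Boxes have VC dimension $2k$, so their expected uniform empirical error is at most a constant times $\sqrt{k/n}$ (Vershynin, 2018, Section 8.3). ∎

The first bound applies directly to a forest-weighted empirical CDF, with no bins or bandwidth. For a discrete estimate, (6) is a submodular minimization over subsets of its atoms.

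## 6 Classes of response laws and shifts

### 6.1 Minimax size over response laws

A *2-alternating capacity* on a Polish space is a nondecreasing submodular set function $v$ with $v(\varnothing)=0$ and $v(\mathcal Y)=1$. It must also be continuous along increasing sequences of Borel sets and decreasing sequences of closed sets. On a compact space, contamination and total-variation neighborhoods have the form $\{F:F\le v\}$.

We use Theorem 4.1 of Huber and Strassen (1973). For two such capacities $v_0,v_1$, there are probability measures $Q_0\le v_0$ and $Q_1\le v_1$, and a $[0,\infty]$-valued version $\pi$ of the likelihood ratio $dQ_1/dQ_0$, such that
$$
Q_0\{\pi>t\}=v_0\{\pi>t\},\qquad Q_1\{\pi\le t\}=v_1\{\pi\le t\}\qquad(t\ge0). \tag{21}
$$

**Corollary 11 (Finite-sample minimax rule).** *Let $\mathcal X$ be countable. Suppose $\kappa_x(\mathcal Y)>0$, and that $v_x$ and $\kappa_x/\kappa_x(\mathcal Y)$ are 2-alternating capacities for each $x$. Let $\mathcal F$ contain all kernels with $F_x\le v_x$. There is one score $s$ such that, for all $m,p,w$,*
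$$
\sup_{F\in\mathcal F}R_{m,F}(C_s)=\min_{C\text{ valid}}\ \sup_{F\in\mathcal F}R_{m,F}(C).
$$

*Proof.* At each $x$, apply (21) with $v_0=v_x$ and $v_1=\kappa_x/\kappa_x(\mathcal Y)$. Put $F_x^*=Q_0$, $\nu=\kappa_x(\mathcal Y)Q_1$, and $s(x,\cdot)=\kappa_x(\mathcal Y)\pi$.

The set $L_\lambda(x)$ minimizes $\nu-\lambda F_x^*$. Since $\nu\le\kappa_x$, with equality on $L_\lambda(x)$, the score $s$ is a size score for $F^*$. By (21), its conditional law is stochastically largest under $F^*$. For $F\in\mathcal F$ and valid $C$, monotonicity of (3) and Theorem 1 give
$$
R_{m,F}(C_s)\le R_{m,F^*}(C_s)\le R_{m,F^*}(C).\qquad∎
$$

### 6.2 Validity over a class of shifts

Suppose the density ratio is known only to belong to a class. Let $\mathcal W$ be a countable family of real Borel functions on $\mathcal X$, and put
$$
E(D)=\Big\{e\in[0,1]^N:\ \sum_iv(x_i)(e_i-p)\ge0\text{ for all }v\in\mathcal W\Big\}.
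$$
This set is compact and convex, and it contains $(p,\ldots,p)$. A rule is *$\mathcal W$-valid* if $(e_i(D))_i\in E(D)$ for every $D$. Risk is still evaluated at a reference ratio $w$.

Given a size score $s$, define $e^*(D)\in E(D)$ by minimizing, in this order,
$$
\sum_{i:s_i=\infty}e_i,\qquad\sum_{i:s_i<\infty}w_is_ie_i,\qquad\sum_ie_i^2.
$$
The result is unique. It is Borel in $D$ by the measurable maximum theorem (Aliprantis and Border, 2006, Chapter 18). Let $C^*$ include $y$ when $U<e_N^*(T,(x,y))$.

**Theorem 12 (The same score under uncertain shift).** *The rule $C^*$ minimizes $R_m$ among all $\mathcal W$-valid rules.*

*Proof.* Uniqueness makes $e^*$ equivariant under permutations, so $C^*$ is $\mathcal W$-valid. Let $\rho(x)$ be the expectation over $T$ of $\min\{e_N:e\in E(T,(x,y))\}$. This minimum does not depend on $y$.

Every $\mathcal W$-valid rule has $r\ge\rho$. All $N$ scores are finite $P^N$-almost surely, so (2) and the definition of $e^*$ give $\mathbb E_Q[sr]\ge\mathbb E_Q[sr^*]$, where $r^*$ is the inclusion function of $C^*$. By (11),
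$$
R_m(C)\ge\mathbb E_Q[sr^*]+\mathbb E_Q[\sigma\rho].
$$

Now fix finite calibration scores and an input with $w(x)>0$. Let $e,e'$ be the solutions for two finite candidate scores $\lambda<\lambda'$. Adding their optimality inequalities gives $w(x)(\lambda'-\lambda)(e_N'-e_N)\le0$. A candidate of infinite score receives the smallest feasible value of $e_N$.

Hence the outputs of $C^*$ are almost surely sublevel sets, and they leave $L_\infty(x)$ with probability at most $\rho(x)$. By (10), $C^*$ attains the lower bound. ∎

For example, suppose the ratio is known only to lie between $l(x)$ and $u(x)$. Take the functions $l\mathbf 1_B+u\mathbf 1_{B^c}$, with $B$ in a countable algebra separating the inputs. At distinct inputs, the constraints reduce to
$$
\sum_il(x_i)(e_i-p)_+\ge\sum_iu(x_i)(p-e_i)_+.
$$
For finite scores, a Lagrange multiplier $t\ge0$ gives
$$
e_i^*=\begin{cases}1,&w_is_i<t\,l(x_i),\\ p,&t\,l(x_i)<w_is_i<t\,u(x_i),\\ 0,&w_is_i>t\,u(x_i).\end{cases}
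$$
Thus the optimal rule includes an intermediate range of scores with probability exactly $p$.

## 7 Related work and scope

**Finite-sample optimality.** Hoff (2023), Koning and van Meer (2025), Tibshirani et al. (2026), and Li (2026) treat costs that are additive over responses. We use Li's weighted framework, including (1), (2), and the lower bound on inclusion at heavy test points. The comparison of two oracles in the proof of Theorem 8 also comes from that paper; Lemma 9 removes its factor $m$. Vovk et al. (2016) find optimal scores for several classification criteria in an idealized infinite-sample setting.

**Submodularity.** The size score is classical. Lemma 2 follows the construction of Huber and Strassen (1973). On finite spaces, the linear functional in Lemma 3 is the lexicographically optimal base of Fujishige (1980). Huber and Strassen also prove a necessity result for submodularity in minimax testing. Theorem 5 is a different converse, concerning all valid prediction rules at one calibration size and one level. Proposition 4 adapts the characterization of reduced-form auctions (Border, 1991; Che et al., 2013), with miscoverage as the allocated good. Bach (2025) uses submodular sizes to build convex losses for set prediction. Gollapudi et al. (2026) obtain nested conformal sets from parametric minimum cuts. We know of no earlier finite-sample optimality theorem for these sizes over all valid rules.

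**Structured sets and uncertain shifts.** Sesia and Romano (2021), Gao et al. (2025), and the ordinal method of arXiv:2612.20524 build nested families of intervals, or unions of intervals, before calibration. Theorem 6 shows that, for single intervals, a fixed nested family can carry an unavoidable cost. For a linear class of shifts, the program in Theorem 12 is the quantile-regression dual used by Gibbs et al. (2025), applied to $ws$. Jin et al. (2023) calibrate a given score under bounds on the ratio. Yang and Jin (2026) derive population-optimal sets for finitely many source laws.

## 8 Discussion

For strictly increasing criteria on finite label spaces, submodularity is exactly the condition under which calibrating a fixed score is always optimal. Sufficiency holds on general response spaces for bounded regular criteria. We do not prove necessity in that generality, and unbounded criteria are not covered.

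As in the volume theorem, the competitors must be valid over the weighted-exchangeability class. Rules valid only under iid sampling can have smaller risk (Li, 2026, Appendix A). Coverage is marginal throughout, apart from any additional constraints imposed in Section 6.2. For unrestricted intervals, Theorem 6 shows that an optimal rule must sometimes move between non-nested sets. An explicit optimal rule for that problem remains open.

## Appendix A. Verification of the examples

A finite measure is clearly regular and submodular. The other examples have the form
$$
\kappa_x(A)=\eta\{\theta:A\cap H_{x,\theta}\ne\varnothing\}.
$$
Here $\mathcal Y$ is Polish, $\eta$ is a finite measure on a standard Borel space, each $H_{x,\theta}$ is open, and membership is jointly Borel. The choices are as follows.

- For band width, use $\{y:\pm(y_j-c_j(x))>t\}$, with Lebesgue measure on $t\in[0,1]$ for each coordinate and sign.
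- For length and fragmentation, use $(t-\gamma,t)\cap[0,1]$, with Lebesgue measure on $t\in[0,1+\gamma]$.
- For shared resources, use the set of labels requiring each resource, weighted by its price.

**Submodularity and measurability.** The indicator that $A$ meets a fixed set is nondecreasing and submodular in $A$. Integration preserves both properties. For sections of a Borel set, the meeting event is a projection of a Borel set and hence is analytic. Its $\eta$-measure is therefore universally measurable (Bertsekas and Shreve, 1978, Chapter 7).

**Regularity.** Fix $x$ and $A$, and choose dense sequences in $A$ and in $\mathcal Y$. If $H_{x,\theta}$ meets $A$, map $\theta$ to the first point of the former sequence that it contains. Otherwise, if it is nonempty, use the latter sequence. The image $\nu$ of $\eta$, restricted to the nonempty sets, satisfies $\nu\le\kappa_x$. Equality holds at $A$ and at $\mathcal Y$, which proves (5).

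**Shape of the sublevel sets.** Define the hull of $A$ as the complement of the union of all $H_{x,\theta}$ that miss $A$. It contains $A$ and has the same size. Taking hulls preserves inclusion, and intersections of hulls are hulls.

For band width, the hull is the smallest closed box containing $A$ and $c(x)$. For length and fragmentation, it is the closure of $A$ with every internal gap shorter than $\gamma$ filled. It then has at most $1+1/\gamma$ components, and its size is its length plus $\gamma$ per component.

In the proof of Lemma 2, replace each section of $M_q$ by its hull. In these two examples, the hull is a Borel function of the closure. The closure of a section is universally measurable in $x$, so the new regions are Borel after modification on one $P_X$-null set. They remain nested minimizers. The resulting size score has each $L_\lambda(x)$ equal to a hull.

## Appendix B. Sufficiency in Proposition 4

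Consider functions $e:\mathcal Z^m\times\mathcal Z\to[0,1]$ that are symmetric in the first $m$ arguments and satisfy (1) $P^N$-almost everywhere, with $e_i(D)=e(D_{-i},z_i)$. These form a closed, bounded, convex subset of $L^2(P^m\times Q)$. Averaging over the first $m$ arguments maps this set onto a weakly compact convex set $\mathcal R\subseteq L^2(Q)$. Hence $\mathcal R+L^2_+(Q)$ is closed and convex.

Suppose $r$ satisfies (13) but lies outside this set. Separation gives a finite Borel $h\ge0$ in $L^2(Q)$ such that $\mathbb E_Q[hr]<\mathbb E_Q[hr']$ for all $r'\in\mathcal R$. Take $r'$ to be the inclusion function of $C_h$. The equality case of Proposition 4 and (13) give
$$
\mathbb E_Q[hr']=\int_0^\infty g(\{h>\lambda\})\,d\lambda\le\mathbb E_Q[hr],
$$
a contradiction.

Thus $r\ge r_0$ almost everywhere for some $r_0\in\mathcal R$. Choose a symmetric Borel function $e$ producing $r_0$, and replace it by
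$$
e+(1-e)\frac{(r-r_0)_+}{1-r_0},
$$
with $0/0=0$. Its inclusion function is now $r$. Set $e=1$ on the permutation-invariant null set where (1) fails. The rule that includes $y$ when $U<e(T,(x,y))$ is valid for every $D$ and has the required inclusion function. ∎
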